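\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{Recovering the environment from a generic cascade of transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cell that pays for the information in its responses solves a rate distortion problem, and it recruits responses in a cascade as information becomes cheaper. We ask whether the optimal mutual information, as a function of its price, determines the environment and the benefits that produced it. Call a finite model with nonnegative benefits \emph{generic} if its frequencies are linearly independent over the rationals, and so are its nonzero benefits. This holds almost surely for every pattern of zeros, including the diagonal one. We prove that any arc of the curve of a generic model beyond the coding transition, however short, determines the frequencies of the $s$ states being sensed and the active benefits in those states, up to relabelling and state-dependent shifts, among all models that sense at most $s$ states. Larger imitations exist. If the sensed frequencies of an imitation are rationally independent, it either subdivides the original sensed states or senses at least $2s-1$ states, and this bound is attained. Finally, for \emph{every} environment and almost every benefit matrix that has a coding transition, the curve near that transition determines the environment, up to subdivision, among models of any finite size that sense all their states just beyond it.
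\end{abstract}

\maketitle

\section{Introduction}
A cell that lives on a changing supply of nutrients gains by matching its enzymes to the nutrient at hand, and it spends free energy on the sensing that makes the match possible. Das, Rao and Iyengar \cite{dri} modelled this balance by charging the cell for the mutual information between environment and response. The optimal cell then solves a problem of rate distortion theory \cite{cover}. While information is expensive, it ignores its surroundings. At the coding transition \cite{tlusty} it begins to use a second response, and further responses follow in a cascade, much as clusters do in deterministic annealing \cite{rose}. Economists study the same optimization under the name of rational inattention \cite{cdl}.

These works derive behavior from the frequencies of the nutrients and the benefits of the responses. As Ref.~\cite{dri} points out, such inputs are seldom known. Here we go in the opposite direction. Suppose that we see a single curve, the optimal mutual information as a function of its price. We are told nothing about the nutrients or the responses, not even how many there are. Does the curve determine them? In the language of information theory, does a rate distortion function determine its source and its distortion measure?

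The standard example suggests that it does not. Under Hamming distortion, the last arc of the curve depends on the source only through its entropy and the size of its alphabet. We show that this example is exceptional. For a generic model, an arbitrarily short arc beyond the coding transition determines the part of the network that is in use, among all rival models that sense no more states (Theorem~\ref{th:arc}). Under a mild further condition, the whole curve determines the whole cascade among rivals with no more states (Theorem~\ref{th:all}). Larger rivals can reproduce the curve by delivering nutrients in baskets, and we find the least size of such a rival when its sensed frequencies are rationally independent. Near the coding transition we can allow arbitrary frequencies and rivals of any size. There, for almost every benefit matrix, a rival must either subdivide the true environment or contain a state in which the choice among its active responses makes no difference (Theorem~\ref{th:coding}).

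We know of no published treatment of this inverse problem. Revealed preference methods for costly information \cite{cd} start from the choice probabilities in each state, which are much richer data. The closest result is that of O'Hara \cite{ohara}, who recovered a finite metric space with rationally independent distances from the large-scale expansion of its magnitude function. Our condition on the benefits is of the same kind as his. Our curve, however, comes from an optimization with unknown weights, and its formula changes at transitions, so we use other tools. Two of them are borrowed: the residue argument for logarithms of algebraic functions \cite{rosenlicht,ax}, and a count of the terms of a positive polynomial that is constant on a simplex, which comes from the study of proper maps between balls \cite{dlp}.

\section{Model}
A model $\cM=(f,E)$ has $n$ states $\alpha$ with frequencies $f_\alpha>0$, finitely many responses $i$, and real benefits $E_{i\alpha}$. The payoff $F(\kappa)$ is the maximum of $G-\kappa^{-1}I$ over channels $p(i|\alpha)$, where $G$ is the mean benefit and $I$ is the mutual information. With $K_{i\alpha}=e^{\kappa E_{i\alpha}}$, it is standard \cite{cover} that
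\begin{equation}
\Phi(\kappa):=\kappa F(\kappa)=\max_p\sum_\alpha f_\alpha\ln J_\alpha,
\qquad J_\alpha=\sum_i p_iK_{i\alpha},
\end{equation}
where $p$ runs over distributions on the responses. By strict concavity the optimal $J$ is unique, and it is therefore continuous in $\kappa$. Put $w_{i\alpha}=f_\alpha K_{i\alpha}/J_\alpha$. A distribution $p$ is optimal if and only if
\begin{equation}
\sum_\alpha w_{i\alpha}\le 1\quad\text{for all $i$, with equality when $p_i>0$.}
\label{kkt}
\end{equation}
The optimal joint law is $p_iw_{i\alpha}$, so $w_i$ is the posterior distribution of the state given response $i$. Wherever $\Phi$ is differentiable, every optimal channel has mutual information
\begin{equation}
I(\kappa)=\kappa\Phi'(\kappa)-\Phi(\kappa)=\kappa^2F'(\kappa).
\label{info}
\end{equation}
We call this the \emph{information curve}. Equality of two curves will mean equality wherever both are defined. For the distortion $-E$, the rate distortion function has slope $-\kappa$ at height $I(\kappa)$. Thus two rate distortion functions that share a positive, nonlinear arc give information curves that share an arc.

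A response is \emph{active} if some optimal $p$ uses it, and $A$ is the set of active responses. A state is \emph{idle} if all active responses have the same benefit in it, and \emph{sensed} otherwise. Let $S$ be the set of sensed states, $s=|S|$, and $\phi=\sum_{\alpha\in S}f_\alpha$. Then $I>0$ exactly when $S$ is nonempty. For diagonal benefits with $I>0$ we have $S=A$. In an idle state $w_{i\alpha}=f_\alpha$ for all $i\in A$, so
\begin{equation}
\sum_{\alpha\in S}w_{i\alpha}=\phi\quad(i\in A),\qquad
\sum_{i\in A}p_iw_{i\alpha}=f_\alpha\quad(\alpha\in S).
\label{post}
\end{equation}

Some changes leave the curve untouched. We may relabel states and responses, duplicate a response, \emph{shift} the benefits to $E_{i\alpha}+c_\alpha$, or \emph{subdivide} a state into several with the same column of benefits.

We call real numbers \emph{rationally independent} if they are linearly independent over $\mathbb Q$. The model $\cM$ is \emph{generic} if $E\ge0$, the nonzero entries of $E$ are rationally independent (in particular distinct), and the frequencies are rationally independent. For any prescribed pattern of zeros, this excludes a set of measure zero.

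We compare $\cM$ with a \emph{rival} $\tilde\cM=(\tilde f,\tilde E)$, whose states are written $\beta$, whose responses are written $j$, and whose quantities carry a tilde. The rival is not assumed to be generic. Throughout, $\mathbb N=\{0,1,2,\dots\}$.

\section{Analysis of the information curve}
\subsection{One curve fixes a function of many variables}
Choose a basis $\omega_1,\dots,\omega_r$ of the rational span of the benefits of both models, and put $z_l(\kappa)=e^{\kappa\omega_l}$. Each $K_{i\alpha}$ and $\tilde K_{j\beta}$ is then a monomial in $z$ with rational exponents. These monomials define $J$, $w$, $\Phi$, $A$ and their rival counterparts at every $z\in(0,\infty)^r$. Let $p(z)$ be the optimal distribution of least Euclidean norm. By \eqref{kkt} and the Tarski--Seidenberg theorem, $J$, $p$ and the indicators of the events $i\in A$ are semialgebraic functions of $z$. The same holds for the rival.

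We use the following standard facts \cite{bcr}. A \emph{Nash} function is one that is analytic and semialgebraic. Nash functions are algebraic, and the class is closed under sums, products, derivatives and rational powers of positive functions. Any semialgebraic function on $(0,\infty)^r$ is Nash outside the zero set of some nonzero polynomial. If a Nash function on an open box is not identically zero, its zeros lie in the zero set of a nonzero polynomial.

On the curve $z(\kappa)$, a nonzero polynomial becomes a nonzero sum of exponentials, which has finitely many real zeros. This has two consequences. First, for all but finitely many $\kappa$, the point $z(\kappa)$ lies in an open box $N$ on which the above functions are Nash and both active sets are constant. We call such a box \emph{regular}. In particular, finitely many points cut the $\kappa$ axis into \emph{phases}, by which we mean open intervals on which $A$ is constant and $\Phi$ is analytic. Second, a Nash function on $N$ that is constant along an arc of the curve is constant on $N$.

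Let $\mathcal U$ be the rational vector space of logarithms of positive Nash functions on $N$, taken modulo constants and rational combinations of the $\ln z_l$. Brackets denote classes in $\mathcal U$.

\begin{lemma}\label{lem:lift}
Suppose that $\tilde I=I$ along an arc of $z(\kappa)$ in a regular box $N$. Then $\tilde\Phi-\Phi$ is an affine function of $\ln z_1,\dots,\ln z_r$ on $N$, and
\begin{equation}
\sum_{\alpha\in S}f_\alpha\otimes[\ln J_\alpha]
=\sum_{\beta\in\tilde S}\tilde f_\beta\otimes[\ln\tilde J_\beta]
\qquad\text{in }\mathbb R\otimes_{\mathbb Q}\mathcal U.
\label{tensor}
\end{equation}
\end{lemma}

Put $H=\tilde\Phi-\Phi$ and $H_l=z_l\partial_lH$. The $H_l$ are Nash. The operator $D=\sum_l\omega_lz_l\partial_l$ acts along the curve as $d/d\kappa$. By \eqref{info}, $H$ is proportional to $\kappa$ on the arc. Hence the Nash function $DH$ is constant on the arc, and so on $N$. It follows that $DH_l=z_l\partial_lDH=0$. Thus each $H_l$ is constant on the arc, and so on $N$. This proves the first claim. Appendix~\ref{app:log} deduces \eqref{tensor} from it. \done

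\subsection{Short arcs determine the active network}
Every interval contains a phase of both models, so it is enough to consider agreement on a common phase.

\begin{theorem}\label{th:arc}
Let $\cM$ be generic and let $\tilde\cM$ be any model. Suppose that $\tilde I=I>0$ on a common phase.

(a) We have $\tilde s\ge s$.

(b) Suppose that the $\tilde f_\beta$, $\beta\in\tilde S$, are rationally independent. Then there are nonzero vectors $b_\beta\in\mathbb N^S$ and reals $c_\beta$, for $\beta\in\tilde S$, such that
\begin{equation}
\sum_{\beta\in\tilde S}\tilde f_\beta b_{\beta\alpha}=f_\alpha\qquad(\alpha\in S),
\label{mean}
\end{equation}
and, for each $j\in\tilde A$, the number $\tilde E_{j\beta}-c_\beta$ is a sum of active benefits $E_{i\alpha}$ with exactly $b_{\beta\alpha}$ terms from column $\alpha$. If also $\tilde s\le2s-2$, every $b_\beta$ is a unit vector, so the sensed frequencies of the rival subdivide those of $\cM$.

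(c) Suppose only that $\tilde s=s$. Then $\tilde S$ can be identified with $S$ so that $\tilde f_\alpha=f_\alpha$ on $S$, and the active rows of $\tilde E$, restricted to $S$, are exactly the rows $(E_{i\alpha}+c_\alpha)_{\alpha\in S}$, $i\in A$, for one shift $c$.
\end{theorem}

In (b), the state $\beta$ is a \emph{basket} that holds $b_{\beta\alpha}$ portions of nutrient $\alpha$, and a rival response applies an original response to each portion. If $E$ has no zero entries, then $s=n$ whenever $I>0$. By (a) and (c), even an arc with only two active responses then determines all $n$ frequencies, among all models with at most $n$ states.

The proof extends the rival's optimality equations from the arc to a large set of posteriors, on which they are easy to analyze. We first describe this set. For $i\in A$, let $S_i=\{\alpha:E_{i\alpha}\ne0\}$. Since $I>0$, we have $k:=|A|\ge2$, and $S=\bigcup_iS_i$ by genericity. By \eqref{kkt}, no active row is dominated by a different row. Hence
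\begin{equation}
\text{each $S_i$ is nonempty, and no two of them equal the same one-point set.}
\label{nodom}
\end{equation}
In particular $s\ge2$.

A \emph{cell} $C$ of a column $\alpha\in S$ is a maximal set of active responses with the same benefit in that column. Cells of different columns count as different. Each $i$ is a cell by itself in every column of $S_i$, and each column has at most one further cell, of benefit zero. We write $E_C$, $K_C$ and $w_C$ for the common values on a cell, and $f_C$ for the frequency of its column. Let $d$ be the number of cells minus $s$.

Let $V$ be the set of pairs $(p,w)$ that satisfy \eqref{post}, where $w$ gives a positive value to each cell, $p\in\mathbb R^A$ and $\sum_ip_i=1$. We allow $p$ to have negative entries. The next two lemmas are proved in Appendices~\ref{app:V} and~\ref{app:pos}.

\begin{lemma}\label{lem:V}
(i) $V$ is a connected analytic manifold of dimension $d$.

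(ii) For each cell $C$ there is a line segment $(p,w(\tau))$, lying in $V$ for $0<\tau\le1$, such that $w_C(0)=0$ and all other cells are positive at $\tau=0$.

(iii) If $\nu_\alpha>0$ and $\sum_{\alpha\in S}\nu_\alpha=\phi$, the array $w_{i\alpha}=\nu_\alpha$ is a limit of arrays that occur in $V$.

(iv) If one cell $C_\alpha$ is chosen in each column and $\sum_\alpha w_{C_\alpha}$ is constant on $V$, then some response belongs to every $C_\alpha$.
\end{lemma}

\begin{lemma}\label{lem:pos}
(i) Let $M_\beta$ be finitely many rationals, and let $h_\beta$ be analytic and positive at $0$. If $\sum_\beta\tau^{M_\beta}h_\beta(\tau)$ is constant for small $\tau>0$, then every $M_\beta\in\mathbb N$.

(ii) A polynomial in $s\ge2$ variables that has positive coefficients and no constant term, and is constant on the simplex $\{\nu\ge0,\ \sum_\alpha\nu_\alpha=\phi\}$, is linear or has at least $2s-1$ terms.
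\end{lemma}

\noindent\emph{Extension to $V$.}
Fix a reference cell in each sensed column. The benefits of the other cells, minus those of their reference cells, are $d$ rationally independent numbers. Take them as $\omega_1,\dots,\omega_d$, complete the basis, and write $y=(z_{d+1},\dots,z_r)$. Each of $z_1,\dots,z_d$ is then a ratio $w_C/w_{C'}$ within one column.

Choose a regular box $N$ around a point of the common phase, and consider
\[
\iota:N\to V\times(0,\infty)^{r-d},\qquad z\mapsto(p,w,y).
\]
This map has a smooth left inverse, since $z$ can be read from $(w,y)$. Both manifolds have dimension $r$, so the image of $\iota$ is open. By Lemma~\ref{lem:V}(i), an analytic identity in $(w,y)$ that holds on $N$ therefore holds on all of $V\times(0,\infty)^{r-d}$.

\medskip\noindent\emph{Part (a).}
By this extension and Lemma~\ref{lem:V}(ii), the functions $\ln w_C$ and $\ln y_l$ on $N$ are linearly independent modulo constants. For $l\le d$, the function $\ln z_l$ is a combination of the $\ln w_C$ whose coefficients sum to zero in each column. Also $[\ln J_\alpha]=-[\ln w_C]$ for any cell $C$ of column $\alpha$. Hence the classes $[\ln J_\alpha]$, $\alpha\in S$, are linearly independent. The $f_\alpha$ are rationally independent too, so the left side of \eqref{tensor} has tensor rank $s$. The right side has $\tilde s$ terms, which gives $\tilde s\ge s$.

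\medskip\noindent\emph{Part (b).}
Apply to the first factor in \eqref{tensor} a $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$ that sends $\tilde f_\beta$ to $1$ and the other sensed frequencies of the rival to $0$. We obtain $[\ln\tilde J_\beta]=\sum_\alpha b_{\beta\alpha}[\ln J_\alpha]$ with rational $b_{\beta\alpha}$. Substitution in \eqref{tensor} gives \eqref{mean}. By the definition of $\mathcal U$,
\[
\tilde J_\beta=\gamma_\beta^{-1}z^{q_\beta}\prod_{\alpha\in S}J_\alpha^{b_{\beta\alpha}}
\]
for a constant $\gamma_\beta>0$ and a monomial $z^{q_\beta}$. Now use $1/J_\alpha=w_C/(f_CK_C)$, and express $z_1,\dots,z_d$ as ratios. For $j\in\tilde A$ this gives
\begin{equation}
\tilde w_{j\beta}=\gamma_\beta\tilde f_\beta\,y^{q_{j\beta}}\prod_C\Big(\frac{w_C}{f_C}\Big)^{M^{j\beta}_C},
\qquad
\sum_{C\text{ in column }\alpha}M^{j\beta}_C=b_{\beta\alpha},
\label{mono}
\end{equation}
with rational exponents.

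The identity $\sum_{\beta\in\tilde S}\tilde w_{j\beta}=\tilde\phi$ extends to $V\times(0,\infty)^{r-d}$. Its terms are positive, hence bounded, so $q_{j\beta}=0$. Restricting it to the segments of Lemma~\ref{lem:V}(ii) and using Lemma~\ref{lem:pos}(i), we find that every $M_C^{j\beta}\in\mathbb N$. Thus $b_\beta\in\mathbb N^S$. Since $\tilde w_{j\beta}=\tilde f_\beta\tilde K_{j\beta}/\tilde J_\beta$, the last two displays give $\tilde K_{j\beta}=z^{q_\beta}\prod_CK_C^{M_C^{j\beta}}$, that is,
\begin{equation}
\tilde E_{j\beta}=c_\beta+\sum_CM_C^{j\beta}E_C,\qquad c_\beta=q_\beta\cdot\omega.
\label{basket}
\end{equation}
If $b_\beta$ were zero, $\beta$ would be idle. So $b_\beta\ne0$.

Finally, Lemma~\ref{lem:V}(iii) and continuity give
\begin{equation}
\sum_{\beta\in\tilde S}\gamma_\beta\tilde f_\beta\prod_{\alpha\in S}\Big(\frac{\nu_\alpha}{f_\alpha}\Big)^{b_{\beta\alpha}}=\tilde\phi
\qquad\text{for }\nu\ge0,\ \sum_{\alpha\in S}\nu_\alpha=\phi .
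\label{simplex}
\end{equation}
If $\tilde s\le2s-2$, this polynomial is linear by Lemma~\ref{lem:pos}(ii). Every $b_\beta$ is then a unit vector.

\medskip\noindent\emph{Part (c).}
The $\tilde f_\beta$, $\beta\in\tilde S$, must be rationally independent, since otherwise the right side of \eqref{tensor} would have rank less than $s$. As $s\le2s-2$, part (b) shows that the $b_\beta$ are unit vectors. By \eqref{mean}, they define a bijection between $\tilde S$ and $S$ that preserves frequencies. Equation \eqref{simplex} now reads $\sum_\alpha\gamma_\alpha\nu_\alpha=\phi$, so every $\gamma_\alpha=1$.

By \eqref{mono}, each $j\in\tilde A$ selects one cell $C_\alpha$ per column, with $\tilde w_{j\alpha}=w_{C_\alpha}$. By Lemma~\ref{lem:V}(iv) and \eqref{basket}, there is a response $i(j)\in A$ with $\tilde E_{j\alpha}=E_{i(j)\alpha}+c_\alpha$ and $\tilde w_{j\alpha}=w_{i(j)\alpha}$ on $S$.

It remains to see that every $i\in A$ occurs. For $z\in N$, the vector $p=p(z)$ is the only one with $(p,w(z))\in V$. Indeed, another one would give a line of such vectors through $p$, whereas $(w,y)$ determines $p$ on the open image of $\iota$. Every optimal distribution of $\cM$ is such a vector, and so is the image of an optimal $\tilde p$ under $j\mapsto i(j)$. They therefore coincide, and every active response has the form $i(j)$. \done

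\subsection{Structure of the whole cascade}
Different phases reveal different parts of the network. The parts fit together, even if responses leave the active set and return.

\begin{theorem}\label{th:all}
Let $\cM$ be generic, with no zero column and with no response that is best in every state. Let $\tilde\cM$ have at most $n$ states and the same information curve on $(0,\infty)$. Then it has $n$ states, and $\tilde f=f$ after relabelling. Moreover, there is a single shift $c$ such that, for all but finitely many $\kappa$, the active rows of $\tilde E$ are exactly the active rows of $E$ shifted by $c$.
\end{theorem}

This covers every generic model with $n\ge2$ and positive diagonal benefits $E_{i\alpha}=E_\alpha\delta_{i\alpha}$. The rival need not be diagonal, so the curve also certifies that the responses are specific, up to a shift.

To prove the theorem, note that \eqref{kkt} gives $J_\alpha\ge f_\alpha\exp(\kappa\max_iE_{i\alpha})$. For large $\kappa$, the unique best response to each state must therefore be active. There are at least two such responses, so every state is sensed. By Theorem~\ref{th:arc}(a,c), the rival has $n$ states and we may take $\tilde f=f$. In particular, its frequencies are rationally independent.

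Now take any common phase with $I>0$. Theorem~\ref{th:arc}(b) applies. By rational independence, \eqref{mean} forces $S\subseteq\tilde S$ and $b_{\beta\alpha}=\delta_{\beta\alpha}$. Since no $b_\beta$ vanishes, $\tilde S=S$. Part (c) then matches the active rows on $S$, with the same labelling of states because the frequencies are distinct. In an idle state the active benefits of each model are constant, so they too differ by a shift. The same holds in every state when $I=0$.

Thus every common phase has a shift $c$ that matches the active rows, and on that phase $\tilde J_\alpha=e^{\kappa c_\alpha}J_\alpha$. Since $J$ and $\tilde J$ are continuous, neighboring phases have the same shift. \done

\subsection{An imitation with twice as many states}\label{sec:imit}
Some restriction on the rival is necessary. Given any model with $n\ge2$, let nutrient $n$ always arrive together with a second, independently drawn nutrient, and compensate by adding an empty state. The rival responses are pairs $(i,i')$:
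\[
\begin{array}{c|c|c}
\text{state}&(1+f_n)\times\text{frequency}&\text{benefit of }(i,i')\\ \hline
\alpha<n&f_\alpha&E_{i\alpha}\\
(n,\alpha),\ \alpha\le n&f_nf_\alpha&E_{in}+E_{i'\alpha}\\
\text{empty}&f_n&0
\end{array}
\]
If $p$ is optimal for $\cM$, the distribution $p_ip_{i'}$ gives $\tilde J=J_\alpha$, $J_nJ_\alpha$ and $1$ in the three kinds of state. It satisfies \eqref{kkt}, because
\[
\sum_{\alpha<n}w_{i\alpha}+w_{in}\sum_\alpha w_{i'\alpha}+f_n\le1+f_n,
\]
with equality when $p_ip_{i'}>0$. Hence $\tilde\Phi=(\Phi+f_n\Phi)/(1+f_n)=\Phi$ for every $\kappa$. The construction is modelled on the Whitney polynomial $\sum_{\alpha<n}\nu_\alpha+\nu_n\sum_\alpha\nu_\alpha$ \cite{dlp}.

In a phase with $s=n$, this rival senses exactly $2s-1$ states. Their total frequency is less than one, so they do not subdivide $f$. The polynomials $f_\alpha$ ($\alpha<n$) and $f_nf_\alpha$ ($\alpha\le n$) are linearly independent on the simplex, as one sees by first setting $f_n=0$. The sensed frequencies are therefore rationally independent for almost every $f$. Thus the bound $2s-2$ in Theorem~\ref{th:arc}(b) is sharp for every $s\ge2$.

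\section{The coding transition and rivals of arbitrary size}
The imitation above uses an idle state. We now show that such a state is unavoidable, without any arithmetic assumption on $f$ or on the rival.

We say that $\cM$ has a \emph{simple coding transition} at $\kappa^*>0$ if a single response, labelled $0$, is optimal there, and exactly one other response, labelled $1$, attains equality in \eqref{kkt}. Put $x_\alpha=E_{1\alpha}-E_{0\alpha}$.

For every $f$, almost every $E$ in which no response is best in every state has such a transition, with rationally independent $x_\alpha$. Indeed, the response $0$ of largest mean benefit is almost surely unique. For $i\ne0$, the convex function $\sum_\alpha f_\alpha e^{\kappa(E_{i\alpha}-E_{0\alpha})}$ starts at $1$ and initially decreases. It returns to $1$, exactly once, if and only if $i$ beats $0$ in some state. The first return is $\kappa^*$. A tie between two returns confines one row to a hypersurface when the others are fixed, so ties have measure zero.

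\subsection{A different environment needs an idle state}
\begin{theorem}\label{th:coding}
Let $f$ be arbitrary, and let $\cM$ have a simple coding transition at $\kappa^*$ with $x_1,\dots,x_n$ rationally independent. Let $\tilde\cM$ be any model with $\tilde I=I$ in a neighborhood of $\kappa^*$, and let $\tilde A$ be its active set just above $\kappa^*$. Then $\tilde A$ contains a response $0$ such that
\begin{equation}
\tilde E_{j\beta}-\tilde E_{0\beta}=\sum_\alpha M^{j\beta}_\alpha x_\alpha,\qquad M^{j\beta}_\alpha\in\mathbb N,
\label{integer}
\end{equation}
for all $j\in\tilde A$ and all $\beta$. The numbers $b_{\beta\alpha}=\max_{j\in\tilde A}M^{j\beta}_\alpha$ satisfy
\begin{equation}
\sum_\beta\tilde f_\beta b_{\beta\alpha}\le f_\alpha\qquad\text{for every }\alpha.
\label{budget}
\end{equation}
If the rival has no idle state just above $\kappa^*$, every $b_\beta$ is a unit vector and equality holds in \eqref{budget}. Its environment is then a subdivision of $f$.
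\end{theorem}

The last assertion follows from the others. A sensed state has $\sum_\alpha b_{\beta\alpha}\ge1$, while summing \eqref{budget} shows that the $\tilde f$-average of $\sum_\alpha b_{\beta\alpha}$ is at most $1$. We prove \eqref{integer} and \eqref{budget} in three steps.

\medskip\noindent\emph{The first coding phase.}
By convexity in $\kappa$ of the sums in \eqref{kkt}, response $0$ is optimal for $\cM$ at all $\kappa\le\kappa^*$. So both models have zero information just below $\kappa^*$. Shift the benefits of each so that an optimal non-coding response has the zero row. By \eqref{info}, $\tilde\Phi=\Phi$ near $\kappa^*$, and all $J_\alpha$ and $\tilde J_\beta$ equal $1$ at $\kappa^*$.

Choose the basis with $\omega_\alpha=x_\alpha$ for $\alpha\le n$, and let $y$ denote the remaining coordinates of $z$. Since $\sum_\alpha f_\alpha e^{\kappa^*x_\alpha}=1$, the $x_\alpha$ take both signs. Let $O$ be the convex open set of $z\in(0,\infty)^r$ where each $z_\alpha-1$ has the sign of $x_\alpha$. Define
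\[
\Psi(z)=\sup_{t\in\mathbb R}\sum_\alpha f_\alpha\ln\big(1+t(z_\alpha-1)\big),
\]
where, here and below, suprema are over the values for which the logarithms are defined. On $O$ the maximum is interior and nondegenerate, so $\Psi$ is analytic. It is nonnegative and vanishes exactly when $\sum_\alpha f_\alpha z_\alpha=1$. In particular, $\Psi$ and its gradient vanish at $z^*=z(\kappa^*)$.

Just above $\kappa^*$, response $0$ alone violates \eqref{kkt}, and continuity of $J$ gives $A=\{0,1\}$. There $\Phi=\Psi$, so $I\to0$ as $\kappa\downarrow\kappa^*$. Now $\tilde I$ is an average of the relative entropies of the posteriors $\tilde w_j$, $j\in\tilde A$, from $\tilde f$. Hence some $j\in\tilde A$ has $\tilde w_j=\tilde f$ at $\kappa^*$. Its row is zero, and we label it $0$.

For a subspace $W$, put
\[
\Lambda(W)=\sup_{v\in W}\sum_\beta\tilde f_\beta\ln(1+v_\beta).
\]
This is nonnegative, and it vanishes exactly when $W$ is orthogonal to $\tilde f$. Let $W(z)$ be spanned by the vectors $(\tilde K_{j\beta}(z)-1)_\beta$, $j\in\tilde A$, and let $\tilde\Psi(z)=\Lambda(W(z))$.

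Take a regular box $N\subset O$ around $z(\kappa_1)$, with $\kappa_1$ just above $\kappa^*$. On $N$, the equalities in \eqref{kkt} say that $\tilde J-1$ is the stationary point in $W(z)$. Thus $\tilde\Phi=\tilde\Psi$, and likewise $\Phi=\Psi$. Lemma~\ref{lem:lift} gives
\[
\tilde\Psi=\Psi+\ell\quad\text{on }N,
\]
where $\ell$ is affine in $\ln z$. Since $\ell$ vanishes on an arc of $z(\kappa)$, it vanishes at $z^*$. The following lemma, proved in Appendix~\ref{app:cont}, carries this relation outside $N$ as an inequality.

\begin{lemma}\label{lem:cont}
Let a path $\zeta(\tau)\in(0,\infty)^r$ and a real function $\psi(\tau)$ be analytic on an open interval. If $\tilde\Psi(\zeta(\tau))=\psi(\tau)$ on an open subinterval, then $\tilde\Psi(\zeta(\tau))\le\psi(\tau)$ throughout.
\end{lemma}

\noindent\emph{The exponents are integers.}
Applying Lemma~\ref{lem:cont} on lines through $z(\kappa_1)$, we get $0\le\tilde\Psi\le\Psi+\ell$ on $O$. So $\Psi+\ell$ has a minimum at $z^*$. The gradient of $\Psi$ vanishes there, and therefore $\ell=0$.

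It follows that $\tilde\Psi=0$ at all points of $O$ with $\sum_\alpha f_\alpha z_\alpha=1$. At these points
\[
\sum_\beta\tilde f_\beta\tilde K_{j\beta}(z)=1\qquad(j\in\tilde A).
\]
By analyticity, this holds for all positive $z$ with $\sum_\alpha f_\alpha z_\alpha=1$. The terms are positive and bounded, so they do not involve $y$. Now apply Lemma~\ref{lem:pos}(i) on segments in this hyperplane along which a single $z_\alpha$ tends to zero. It shows that all exponents lie in $\mathbb N$, which is \eqref{integer}.

\medskip\noindent\emph{The baskets are small on average.}
We may now ignore $y$. Let $\Omega$ be the set of pairs $(\nu,\eta)$, with $\nu$ a positive probability vector and $\eta>0$, for which all the numbers
\[
z_\alpha=1+\eta\,(f_\alpha/\nu_\alpha-1)
\]
are positive. For each $\nu$, the allowed $\eta$ form an interval containing $1$. So $\Omega$ is connected, and it is open in its affine span. At such a $z$ the value $t=1/\eta$ is stationary, and
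\[
\Psi(z)=\sum_\alpha f_\alpha\ln(f_\alpha/\nu_\alpha).
\]
The point $z(\kappa_1)$ arises from $\nu=w_0$ and $\eta=1/p_1$.

Any two points of a connected open set can be joined inside it by a polynomial path. Lemma~\ref{lem:cont} therefore gives $\tilde\Psi\le\Psi$ on all of $\Omega$. Take $\eta=1$, and bound $\tilde\Psi$ from below by using the uniform distribution on $\tilde A$. For every positive probability vector $\nu$ we obtain
\[
\sum_\beta\tilde f_\beta\ln\Bigg(\frac1{|\tilde A|}\sum_{j\in\tilde A}\prod_\alpha\Big(\frac{f_\alpha}{\nu_\alpha}\Big)^{M^{j\beta}_\alpha}\Bigg)
\le\sum_\alpha f_\alpha\ln\frac{f_\alpha}{\nu_\alpha}.
\]
Let one $\nu_\alpha$ tend to zero while the others stay away from zero. Comparing the coefficients of $\ln(1/\nu_\alpha)$ gives \eqref{budget}. \done

\subsection{Discussion}
A rival whose benefits are distinct within each column has no idle state once it codes. Under the hypotheses of Theorem~\ref{th:coding}, such a rival must therefore subdivide the true environment, however many states and responses it has. The theorem includes uniform frequencies, which Theorem~\ref{th:arc} excludes.

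A condition on the benefits cannot be dropped from Theorem~\ref{th:arc}. For equal diagonal benefits $E_{i\alpha}=E\delta_{i\alpha}$, the last phase has
\[
\Phi=\ln(e^{\kappa E}+n-1)+\sum_\alpha f_\alpha\ln f_\alpha ,
\]
so environments with the same size and entropy share that arc.

One case remains open. We have not shown that the bound in Theorem~\ref{th:arc}(b) holds for rivals whose sensed frequencies satisfy rational relations. For those rivals we have parts (a) and (c), and Theorem~\ref{th:coding} at the coding transition.

\section{Conclusion}
The information curve summarizes a whole network by one number at each price. For a generic model, each coding arc of this curve has a unique realization with the fewest sensed states, up to the trivial changes and to the parts of the network that are not in use. Rationally independent benefits make one curve equivalent to a function of many variables, and positivity of the posteriors then leaves little freedom. The curve cannot tell whether nutrients arrive singly or in suitable baskets separated by empty periods.

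These are uniqueness statements for exact curves. They give no reconstruction algorithm and no bound on the effect of noise. Both would be needed before a measured cascade could be used to infer a natural environment.

\section{Appendix}
\subsection{Logarithms of algebraic functions}\label{app:log}
We derive \eqref{tensor} by the classical residue argument \cite{rosenlicht,ax}. The first claim of Lemma~\ref{lem:lift} is a relation $\sum_ta_t\ln u_t=\text{const}$ with real $a_t$, in which the $u_t$ are the $J_\alpha$, the $\tilde J_\beta$ and the $z_l$. Expand the $a_t$ in a basis of their rational span and collect terms. This leaves $\sum_ta_t\otimes[\ln u_t]$ unchanged, and it replaces the $u_t$ by products of rational powers of them. So we may assume that the $a_t$ are rationally independent and the $u_t$ are positive Nash functions.

On any line segment in $N$, the $u_t$ are algebraic functions of one variable. They extend to meromorphic functions on a common compact Riemann surface, where $\sum_ta_t\,du_t/u_t=0$. The residue at any point is $\sum_ta_t\operatorname{ord}(u_t)$, so all the orders vanish. Hence each $u_t$ is constant on every segment, and $\sum_ta_t\otimes[\ln u_t]=0$.

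The classes $[\ln z_l]$ are zero. So are the classes of the idle states, where $J_\alpha$ or $\tilde J_\beta$ is a monomial. What remains is \eqref{tensor}.

\subsection{The manifold of posteriors}\label{app:V}
We prove Lemma~\ref{lem:V}. For fixed $p$, the equations \eqref{post} are linear in $w$. Their left sides are the forms $\rho_i=\sum_\alpha w_{i\alpha}$ and $\chi_\alpha=\sum_ip_iw_{i\alpha}$, which satisfy $\sum_ip_i\rho_i=\sum_\alpha\chi_\alpha$. In a combination $\sum_ia_i\rho_i+\sum_\alpha\mu_\alpha\chi_\alpha$, a cell $C$ of column $\alpha$ has coefficient
\begin{equation}
\sum_{i\in C}(a_i+\mu_\alpha p_i).
\label{coef}
\end{equation}
These coefficients add up to $\sum_ia_i+\mu_\alpha$ over the column. Using the relation above, we can give $\sum_ia_i$ any value without changing the combination.

(i) Suppose that a combination vanishes, and arrange that $\sum_ia_i=0$. Summing over each column gives $\mu=0$. Every response is a cell by itself in some column, so \eqref{coef} gives $a=0$. Thus one equation for a $\chi_\alpha$ can be dropped, and the other $k+s-1$ equations are independent for every $p$. Since $p$ has $k-1$ free coordinates, $V$ is an analytic manifold of dimension $(k-1)+(d+s)-(k+s-1)=d$. For each $p$, the allowed $w$ form a convex set containing the array $w_{i\alpha}=f_\alpha$. Hence $V$ is connected.

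(iv) For fixed $p$, the allowed $w$ form a nonempty open subset of the solution space of \eqref{post}. So $\sum_\alpha w_{C_\alpha}$ is a combination of the $\rho_i$ and $\chi_\alpha$. Arrange that $\sum_ia_i=1$. Summing over each column again gives $\mu=0$. The one-element cells give $a_i\in\{0,1\}$, so exactly one $a_i$ equals $1$. By \eqref{coef}, this $i$ lies in every $C_\alpha$.

For the other two parts, take real numbers $T_{i\alpha}$ for $\alpha\in S_i$, and put $T_{i\alpha}=0$ otherwise. Let $t_i$ be the row sums and $\lambda$ the total. When all $t_i\ne0$, define
\begin{equation}
w_{i\alpha}=f_\alpha-\sum_{i'}T_{i'\alpha}+\lambda\frac{T_{i\alpha}}{t_i}.
\label{param}
\end{equation}
This array is constant on cells and continuous in $T$. If $\lambda\ne0$, it solves \eqref{post} with $p_i=t_i/\lambda$.

(iii) Choose $T$ with column sums $f_\alpha-\nu_\alpha$, so that $\lambda=0$. Since $k\ge2$, an arbitrarily small change makes all $t_i$ nonzero while keeping $\lambda=0$. All rows of \eqref{param} are then close to $\nu$. A further, smaller change makes $\lambda\ne0$ and gives a point of $V$.

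(ii) Let $C$ lie in column $\alpha$. Choose $i$ with $\alpha\in S_i$, taking $C=\{i\}$ if $E_C\ne0$. Make all allowed entries other than $T_{i\alpha}$ negative, with those outside column $\alpha$ adding up to $-f_\alpha$. Choose $T_{i\alpha}$ so that $\lambda=0$. Then column $\alpha$ of $T$ has sum $f_\alpha$, and \eqref{param} is positive in every other column. Also $t_{i'}<0$ for $i'\ne i$, so $t_i>0$ and $T_{i\alpha}/t_i\ge1$. For $i'\ne i$ with $\alpha\in S_{i'}$,
\[
0<\frac{T_{i'\alpha}}{t_{i'}}\le1\le\frac{T_{i\alpha}}{t_i}.
\]
The two ratios cannot both equal $1$, by \eqref{nodom}.

Now change one entry outside column $\alpha$ slightly. In column $\alpha$ we then have $w_{i'\alpha}=\lambda T_{i'\alpha}/t_{i'}$ for all $i'$. If $E_C=0$, make $\lambda>0$. Then $w_C=0$, all other cells are positive, and the segment from this array to $w_{i\alpha}=f_\alpha$ is the one required. If $E_C\ne0$, make $\lambda<0$. Then $w_C$ is negative and strictly the smallest value in its column. Along the segment to $w_{i\alpha}=f_\alpha$, it reaches zero at a point where all other cells are positive. We start the segment at that point.

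\subsection{Sums of positive terms}\label{app:pos}
We prove Lemma~\ref{lem:pos}. For (i), suppose that some exponent is not in $\mathbb N$, and let $M$ be the least such exponent. Expand the $h_\beta$ in power series. Only the terms with $M_\beta=M$ contribute to the coefficient of $\tau^M$, and each contributes $h_\beta(0)>0$. Since $M\ne0$, the sum is not constant.

Part (ii) is known, and we recall the argument of \cite[Proposition 5]{dlp}. Rescale so that $\phi$ and the constant value both equal $1$. Let $g_\alpha$ be the sum of the terms that involve only $\nu_\alpha$. Evaluation at a vertex gives $g_\alpha(1)=1$, so $g_\alpha(t)\le t$ on $[0,1]$. If every $g_\alpha$ is linear, these terms already add up to $1$, and there are no others. If some $g_\alpha$ is not linear, then $g_\alpha(1/2)+g_{\alpha'}(1/2)<1$ for each $\alpha'\ne\alpha$. There must then be a term that involves exactly $\nu_\alpha$ and $\nu_{\alpha'}$. This gives at least $s+(s-1)$ terms.

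\subsection{Continuation of the rival payoff}\label{app:cont}
We prove Lemma~\ref{lem:cont}. On the Grassmannian of subspaces of a fixed dimension, $\Lambda$ is lower semicontinuous, since an admissible vector can be projected onto nearby subspaces. If $W$ contains a nonzero nonnegative vector, then $\Lambda(W)=\infty$. The other subspaces form an open set. For them the admissible region is bounded, and the maximum is interior and nondegenerate. By the implicit function theorem, $\Lambda$ is thus analytic near every subspace at which it is finite.

The space $W(\zeta(\tau))$ has constant dimension outside a discrete set of $\tau$. Dividing its Pl\"ucker coordinates locally by their common zeros extends it across this set to an analytic family $\bar W(\tau)$. By continuity, $\bar W(\tau)\supseteq W(\zeta(\tau))$.

We have $\Lambda(\bar W(\tau))=\psi(\tau)$ on some open interval. Take a maximal one. If it had an endpoint inside the domain of the path, lower semicontinuity would make $\Lambda(\bar W)$ finite there. Both sides would then be analytic near that endpoint, and the equality would extend past it. So the equality holds throughout, and $\tilde\Psi(\zeta(\tau))\le\Lambda(\bar W(\tau))=\psi(\tau)$.

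\begin{thebibliography}{99}
\bibitem{dri} S. G. Das, M. Rao and G. Iyengar, \emph{Cascade of transitions in molecular information theory}, arXiv:1804.03827.
\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006), Chap.~10.
\bibitem{tlusty} T. Tlusty, \emph{A rate-distortion scenario for the emergence and evolution of noisy molecular codes}, Phys. Rev. Lett. \textbf{100}, 048101 (2008).
\bibitem{rose} K. Rose, \emph{Deterministic annealing for clustering, compression, classification, regression, and related optimization problems}, Proc. IEEE \textbf{86}, 2210 (1998).
\bibitem{cdl} A. Caplin, M. Dean and J. Leahy, \emph{Rational inattention, optimal consideration sets, and stochastic choice}, Rev. Econ. Stud. \textbf{86}, 1061 (2019).
\bibitem{cd} A. Caplin and M. Dean, \emph{Revealed preference, rational inattention, and costly information acquisition}, Am. Econ. Rev. \textbf{105}, 2183 (2015).
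\bibitem{ohara} J. O'Hara, \emph{Magnitude function determines generic finite metric spaces}, arXiv:2401.00786.
\bibitem{rosenlicht} M. Rosenlicht, \emph{Liouville's theorem on functions with elementary integrals}, Pacific J. Math. \textbf{24}, 153 (1968).
\bibitem{ax} J. Ax, \emph{On Schanuel's conjectures}, Ann. of Math. \textbf{93}, 252 (1971).
\bibitem{dlp} J. P. D'Angelo, J. Lebl and H. Peters, \emph{Degree estimates for polynomials constant on a hyperplane}, arXiv:math/0609713.
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry} (Springer, 1998), Chaps.~2, 8 and 9.
\end{thebibliography}

\end{document}
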